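# Locally Differentially Private Online Federated Learning Without Bounded Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally differentially private (LDP) algorithms for online federated learning calibrate their noise to a bound on every client's gradient. We determine the cost of dropping this bound. With $n$ learners, $R$ rounds, and squared path length $S\ge1$, the minimax dynamic regret is $\min\{R,\beta^{-4n}S\}$, up to factors polynomial in $n$, $\ln R$, the dimension, and the condition number. Here $\beta=\cos\alpha$ and $\tan\alpha-\alpha=\pi/(e^\epsilon-1)$. The upper bound covers a class of nonconvex losses and uses independent noise added modulo $2\pi$. The lower bound covers every protocol with finite messages, however it interacts or correlates its noise over time. Sublinear regret therefore has a sharp threshold at a logarithmic number of learners.

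## I. Introduction

This paper concerns online federated learning (OFL), in which a server coordinates several learners, each serving a stream of clients. The server releases a model in every round and tries to follow the moving minimizer of the average loss. The data may differ arbitrarily across learners and over time.

The learners' messages must also protect their clients from the server. Zhang, Zhu, Fay, and Johansson [1] achieve this with temporally correlated noise generated by matrix factorization (MF). The noise is proportional to a bound $B_g$ on every individual gradient. The regret, however, involves only the average loss, whose gradient vanishes at the solution. Individual gradients may be huge and cancel exactly, which costs nothing in the absence of privacy.

*Can locally private learners exploit this cancellation and dispense with the gradient bound? If so, at what price?*

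### A. Contributions

We give an $(\epsilon,0)$-LDP algorithm that needs no bound on the gradients or their heterogeneity. Like nonprivate gradient descent, it has regret linear in the squared path length. The coefficient grows as $\beta^{-4n}$, and we prove that this exponential rate, including its base, is optimal among $(\epsilon,\delta)$-LDP protocols with polynomially small $\delta$.

The algorithm also helps when gradients are bounded. For fixed $n$ and bounded squared path length, its regret is $O(\ln^4R)$, while every MF mechanism calibrated as in [1] has regret $\Omega(\sqrt R)$.

### B. Related Work

To our knowledge, neither bound has appeared before. Table I compares the guarantees.

*1) Dynamic regret.* Without privacy, regret linear in the squared path length is known under strong convexity and related conditions [2], [3]. The closest private result is [1], whose model we adopt. Private tracking of experts with bounded losses is studied in [4].

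*2) Heterogeneous gradients.* Error feedback removes gradient bounds from private optimization of fixed local objectives [5]. It tracks each local gradient, whereas our local gradients may change arbitrarily in every round. Our randomizer is the two-dimensional case of PrivUnit [6], which is optimal for mean estimation [7]. Residues at dyadic scales are used in [8] to locate a Gaussian mean, and modular arithmetic is used in [9] for compression.

*3) Multi-party lower bounds.* Exponential loss of signal in the number of parties is known for the XOR of one bit per party [10], and for records privatized separately, component by component [11]. Two parties with many records are treated in [12], [13]. We need many parties, joint processing of records, and a sum constrained over the reals. Our proofs borrow the Pythagorean property of Hellinger distance [14], Bogolyubov's almost-periodicity argument [15], and the privacy blanket decomposition [16].

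**Notation.** $\mathbb B$ is the unit ball of $\mathbb R^d$, $\mathbf e_j$ is a coordinate vector, and $d_H$ is Hausdorff distance. The circle $\mathbb T=\mathbb R/\mathbb Z$ carries the uniform measure. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so total variation satisfies $\mathrm{TV}\le H$. Positive constants $c,C$ are absolute, and $c_\epsilon,C_\epsilon$ depend only on $\epsilon$. Their values may change between lines.

## II. Problem Formulation

**Online federated learning.** In round $r\in\{0,\dots,R-1\}$, where $R\ge2$, the server releases $x^r$. Learner $i\in[n]$ then receives $\tau$ clients with differentiable losses $f_i^{r,t}$, fixed in advance. Let $f^r=\frac1{n\tau}\sum_{i,t}f_i^{r,t}$, with minimum $(f^r)^\star$ and solution set $\mathcal X_r^\star$. The dynamic regret and squared path length are
$$
\operatorname{Regret}_d=\tau\sum_{r=0}^{R-1}\big(f^r(x^r)-(f^r)^\star\big),\qquad
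S_R=\sum_{r=0}^{R-2}d_H(\mathcal X_r^\star,\mathcal X_{r+1}^\star)^2 .
$$

**Privacy threat model.** In a *protocol*, learners send finitely many messages from finite alphabets in a fixed order. There is no limit on the number or size of the messages. A message may depend on all data its sender has received, the sender's private randomness, the server's coins, and all earlier messages. Private randomness is independent across learners and may be reused over time. Models are functions of the server's coins and earlier messages. The list $Y$ of all messages is the *transcript*.

**Definition II.1.** A protocol is $(\epsilon,\delta)$-LDP if, for every value of the server's coins, the transcripts $Y,Y'$ on any two inputs differing in one client satisfy
$$\Pr[Y\in O]\le e^\epsilon\Pr[Y'\in O]+\delta\quad\text{for all }O.$$

Privacy is required for all inputs, including those that violate the utility assumptions below.

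## III. Algorithm

### A. Proposed Algorithm

Each learner encodes one gradient coordinate as a phase. Multiplying the messages adds the phases, so large local gradients cancel. The server tries all dyadic scales and uses the largest one at which it detects a signal.

Let $L,\mu$ be the constants of Section IV-A and put $\kappa=L/\mu$. The randomizer $U$ and its gain $\tilde\beta$ are defined in Section III-B. Set
$$
\Lambda=\{8\kappa L\,2^{-j}:0\le j\le\lceil\log_2R\rceil+1\},\qquad J=|\Lambda|,
$$
$$
a=\frac1{32\kappa^2},\quad b=\frac a{24\kappa},\quad \eta=\frac1{64\kappa L},\quad
w=\left\lceil\frac{4Jd^2\ln(2JdR^2)}{b^2\tilde\beta^{2n}}\right\rceil .
$$

**Algorithm 1.** Start from $x=0$ and divide the rounds into epochs of length $w$. In each epoch:

1. Set $\hat\psi_\lambda=0\in\mathbb R^d$ for all $\lambda\in\Lambda$.
2. In each round $r$:
   - The server releases $x^r=x$ and a fresh uniform pair $(\lambda,j)\in\Lambda\times[d]$.
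   - Learner $i$ computes $g_i=\frac1\tau\sum_t\nabla f_i^{r,t}(x)$ and sends $U_i=U\big((g_i)_j/(n\lambda)\big)$.
   - The server adds $\frac{Jd}{w\tilde\beta^n}\operatorname{Im}(U_1\cdots U_n)\,\mathbf e_j$ to $\hat\psi_\lambda$.
3. Set $\hat g=\lambda\hat\psi_\lambda$ for the largest $\lambda$ with $\|\hat\psi_\lambda\|\ge a$, or $\hat g=0$ if there is none. Replace $x$ by the projection of $x-\eta\hat g$ onto $\mathbb B$.

The algorithm uses each client once and does not need to know $S_R$.

### B. Adding Noise on the Circle

Define $\alpha\in(0,\pi/2)$ and $\beta\in(0,1)$ by
$$
\tan\alpha-\alpha=\frac{\pi}{e^\epsilon-1},\qquad \beta=\cos\alpha. \tag{1}
$$
Draw $\zeta\in(-\pi,\pi]$ with density proportional to $e^\epsilon$ on $[-\alpha,\alpha]$ and to $1$ elsewhere. Put $K=\lceil4\sqrt n\rceil$. The point $\cos(\pi/K)e^{\mathrm i(\varphi+\zeta)}$ lies in the convex hull of the $K$th roots of unity. Let $U(\varphi)$ be an unbiased random rounding of this point to those roots, and set $\tilde\beta=\beta\cos(\pi/K)$. Each message has $\frac12\log_2n+O(1)$ bits.

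## IV. Analysis

### A. Preliminaries

Our assumptions concern only the average losses.

**Assumption IV.1.** Each $\nabla f^r$ is $L$-Lipschitz, and $\emptyset\ne\mathcal X_r^\star\subseteq\mathbb B$.

**Assumption IV.2.** There is $\mu\in(0,L]$ such that, for every $r$, every $x$ has a nearest point $p\in\mathcal X_r^\star$ with
$$\langle\nabla f^r(x),x-p\rangle\ge\mu\|x-p\|^2 .$$

This restricted secant inequality follows from [1, Assumption IV.4], with half the constant used there. We do not require convexity, Lipschitz projections, or bounded gradients.

### B. Privacy-Utility Analysis

The first lemma shows that $\beta$ is the largest Fourier coefficient a private likelihood can have.

**Lemma IV.3.** (a) Algorithm 1 is $(\epsilon,0)$-LDP. Moreover, $\mathbb EU(\varphi)=\tilde\beta e^{\mathrm i\varphi}$ and $\tilde\beta^n\ge\frac23\beta^n$.

(b) If a probability density $g$ on $\mathbb T$ satisfies $\sup g\le e^\epsilon\inf g$, then $|\hat g(k)|\le\beta$ for every integer $k\neq0$.

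*Proof.* See Appendix A.

**Lemma IV.4.** Under Assumptions IV.1 and IV.2, Algorithm 1 satisfies
$$\mathbb E\operatorname{Regret}_d\le C\kappa^{10}\tau L\,w(1+wS_R).$$

*Proof.* See Appendix B.

For the converse, consider *$W$-slot protocols*. Learner $i$ holds a vector $X_i$ of $W$ entries from the start, the server has no coins, and privacy refers to changing one entry. Slot $t$ consists of the entries $X_{1t},\dots,X_{nt}$.

**Lemma IV.5.** Consider an $(\epsilon,\delta)$-LDP $W$-slot protocol with entries in $\mathbb T$ and $n\ge3$. Let $Q$ be its transcript law on independent uniform inputs. For $s\in\mathbb T^W$, let $P_s$ be its law on inputs that are uniform subject to $\sum_iX_i=s$. Then
$$
\mathrm{TV}(P_s,Q)\le\Xi:=C_\epsilon\sqrt{n^3W\big(\beta^{2n}+n\sqrt\delta\big)}.
$$

*Proof.* See Appendix C.

Changing the slots one at a time would give only $W\beta^n$ when $\delta=0$. The square root in Lemma IV.5 is what excludes an exponential gain from correlated noise.

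Inputs with a prescribed real sum are visibly correlated, so they cannot be compared with independent inputs. The next lemma compares two prescribed sums instead.

**Lemma IV.6.** Consider an $(\epsilon,\delta)$-LDP $W$-slot protocol with real entries, transcript set $\mathcal Y$, and $n\ge3$. Let $F_s$ be its transcript law when $X_1,\dots,X_{n-1}$ are independent and uniform on $[0,N]^W$ and $X_n=s-\sum_{i<n}X_i$. For some $N$ depending only on $n,W,|\mathcal Y|$,
$$\mathrm{TV}(F_s,F_{s'})\le\tfrac14+2\Xi\qquad\text{for all }s,s'\in[-1,1]^W.$$

*Proof.* See Appendix D.

Define $\mathcal R(S)=\inf\sup\mathbb E\operatorname{Regret}_d/(\tau L)$. The infimum is over $(\epsilon,\delta)$-LDP protocols. The supremum is over losses satisfying Assumptions IV.1 and IV.2 with $S_R\le S$.

**Theorem IV.7 (Main theorem).** For all $\epsilon>0$, $n\ge1$, $S\ge1$, and $0\le\delta\le c_\epsilon/(n^8R)$,
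$$
c_\epsilon\min\{R,\;n^{-6}\beta^{-4n}S\}\;\le\;\mathcal R(S)\;\le\;\min\{2R,\;C\kappa^{22}d^4\ln^4(2dR)\,\beta^{-4n}S\}.
$$
Algorithm 1 attains the upper bound. The lower bound holds already for client losses of the form $\frac L2\|x-z\|^2$.

In particular, fix $\epsilon,\kappa,d$, let $S=R^\sigma$ with $0\le\sigma<1$, and let $n/\ln R\to\nu>0$. Then
$$
\mathcal R(S)=R^{\min\{1,\ \sigma+4\nu\ln(1/\beta)\}+o(1)}.
$$

*Proof.* See Appendix E.

The theorem has three consequences.

- The minimax regret is sublinear when $\nu<(1-\sigma)/(4\ln(1/\beta))$, and linear when the inequality is reversed. For $\epsilon=2$, we have $\beta\approx0.564$, so the price grows like $9.9^n$.
- Correlated noise, stored data, local updates, and extra interaction cannot improve the exponential rate.
- The exponential price is due to locality. A trusted aggregator can run Algorithm 1 as a single learner.

### C. Comparison with Correlated Noise Under Bounded Gradients

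The instances behind Theorem IV.7 have very large gradients, whose size depends on the protocol's transcript set. We now restore a gradient bound.

The MF mechanism of [1] factors the prefix-sum matrix as $\mathbf A=\mathbf{BC}$. Learner $i$ releases the rows of $\mathbf{AG}_i+\mathbf B\boldsymbol\xi_i$, where $\mathbf G_i$ lists its gradients. The entries of $\boldsymbol\xi_i$ are independent Gaussians of variance $2B_g^2c_{\max}^2/\rho$. Here $c_{\max}$ is the largest column norm of $\mathbf C$, and $\rho$ is the concentrated privacy parameter.

**Proposition IV.8.** Let $S\ge1$ and $B_g\ge4L$. Restrict the losses further by requiring $\|\nabla f_i^{r,t}\|\le B_g$ on $\mathbb B$.

(a) Any method that computes its models and query points from earlier MF outputs has
$$\sup\frac{\mathbb E\operatorname{Regret}_d}{\tau L}\ge c\min\Big\{R,\ \frac{B_g\sqrt{RS}}{L\tau\sqrt{n\rho}}\Big\}.$$

(b) Any $(\epsilon,0)$-LDP protocol has
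$$\sup\frac{\mathbb E\operatorname{Regret}_d}{\tau L}\ge c\min\Big\{R,\ \frac{B_g\sqrt{RS}}{L\tau n^2},\ \frac{S}{\tau^2(1-e^{-\epsilon})^{2n}}\Big\}.$$

*Proof.* See Appendix F.

By (a), Algorithm 1 improves polynomially on MF when learners are few. By (b), an exponential coefficient of $S$ remains necessary on long horizons even with bounded gradients. We do not determine its exact base in that case.

**Table I. Dependence of the regret on horizon and drift, with other parameters fixed**

| Method | Privacy | Gradient bound | Regret |
|---|---|---|---|
| Gradient descent, strongly convex losses [3] | None | No | $O(1+S_R)$ |
| Correlated noise [1] | $(\epsilon,\delta)$ | Yes | $\tilde O(R^{1/3})+O(C_R)$ |
| Any MF method, Proposition IV.8(a) | $(\epsilon,\delta)$ | Yes | $\Omega(\sqrt{RS})$ for $1\le S\le R$ |
| Algorithm 1 | $(\epsilon,0)$ | No | $O((1+S_R)\ln^4R)$ |

For unique minimizers, the drift measure of [1] is $C_R=\sum_r\|x_r^\star-x^\star\|^2$, where $x^\star$ is the best fixed model. Then $S_R\le4C_R$, while $C_R$ can be linear in $R$ when $S_R\le1$.

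## V. Conclusions

Locally private learners can exploit exact cancellation among their gradients and retain the nonprivate dependence on drift. The price is $\beta^{-4n}$, up to polynomial factors. Our results are theoretical, and those factors have not been optimized. The exact rate under a fixed gradient bound, and the extension of the sharp lower bound to continuous messages, remain open.

## References

[1] J. Zhang, L. Zhu, D. Fay, and M. Johansson, "Locally differentially private online federated learning with correlated noise," arXiv:2411.18752.

[2] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," NeurIPS, 2017.

[3] T.-J. Chang and S. Shahrampour, "On online optimization: Dynamic regret analysis of strongly convex and smooth problems," AAAI, 2021.

[4] H. Asi, V. Raman, and A. Saha, "Tracking the best expert privately," arXiv:2503.09889.

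[5] R. Islamov, S. Horváth, A. Lucchi, P. Richtárik, and E. Gorbunov, "Double momentum and error feedback for clipping with fast rates and differential privacy," arXiv:2502.11682.

[6] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, and R. Rogers, "Protection against reconstruction and its applications in private federated learning," arXiv:1812.00984.

[7] H. Asi, V. Feldman, and K. Talwar, "Optimal algorithms for mean estimation under local differential privacy," ICML, 2022.

[8] M. Joseph, J. Kulkarni, J. Mao, and Z. S. Wu, "Locally private Gaussian estimation," NeurIPS, 2019.

[9] Y. Lu and C. De Sa, "Moniqua: Modulo quantized communication in decentralized SGD," ICML, 2020.

[10] P. Kairouz, S. Oh, and P. Viswanath, "Differentially private multi-party computation: Optimality of non-interactive randomized response," arXiv:1407.1546.

[11] C. Amorino and A. Gloter, "Minimax rate for multivariate data under componentwise local differential privacy constraints," arXiv:2305.10416.

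[12] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," FOCS, 2010.

[13] A. Auddy, T. T. Cai, and A. Chakraborty, "Interaction and minimax rates in differentially private vertical federated linear regression," arXiv:2612.06230.

[14] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," J. Comput. Syst. Sci., 2004.

[15] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006, Ch. 4.

[16] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," CRYPTO, 2019.

## Appendix

### A. Proof of Lemma IV.3

By (1),
$$
\int_{-\pi}^{\pi}\big(1+(e^\epsilon-1)\mathbf 1_{|\zeta|\le\alpha}\big)(\cos\zeta-\beta)\,d\zeta
=2\beta\big((e^\epsilon-1)(\tan\alpha-\alpha)-\pi\big)=0. \tag{2}
$$
Symmetry gives $\mathbb Ee^{\mathrm i\zeta}=\beta$, and hence the formula for $\mathbb EU$. Also, $\cos^n(\pi/K)\ge1-n\pi^2/(2K^2)\ge2/3$.

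For any two phases $\varphi$, the densities of $\varphi+\zeta$ modulo $2\pi$ have ratio at most $e^\epsilon$, and rounding is post-processing. A client enters the conditional law of only one message. This proves (a).

For (b), the angle $2\pi kx-\varphi$ is uniform modulo $2\pi$ when $x$ is uniform. The integral $\int g(x)(\cos(2\pi kx-\varphi)-\beta)\,dx$ can only increase if we replace $g$ by $e^\epsilon\inf g$ where the bracket is positive, and by $\inf g$ elsewhere. The result is zero by (2). Maximizing over $\varphi$ proves (b). ∎

### B. Proof of Lemma IV.4

Fix an epoch with model $x$. Let $p$ be a nearest point to $x$ in the solution set of its first round, and put $D=\|x-p\|\le2$. Let $\Delta$ be the sum of $d_H(\mathcal X_r^\star,\mathcal X_{r+1}^\star)$ over its rounds $r\le R-2$. Throughout the epoch, $g^r=\nabla f^r(x)$ satisfies $\|g^r\|\le L(D+\Delta)$.

**Step 1: A common descent direction.** Put $\theta=1/(16\kappa)$ and $\chi=\theta^3/4$. We claim that, in every round of the epoch,
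$$
\Delta\le\chi D\quad\Longrightarrow\quad\langle g^r,x-p\rangle\ge\mu D^2/2. \tag{3}
$$
Let $y=(1-\theta)x+\theta p$, and let $p'\in\mathcal X_r^\star$ be the nearest point given by Assumption IV.2 at $y$. Then $\|y-p'\|\le(1-\theta)D+\Delta\le D$ and $\|x-p'\|\ge D-\Delta$. Therefore
$$
\begin{aligned}
\theta\|p-p'\|^2&=\|y-p'\|^2-(1-\theta)\|x-p'\|^2+\theta(1-\theta)D^2\\
&\le4(1-\theta)D\Delta+\theta\Delta^2\le4D\Delta\le\theta^3D^2 .
\end{aligned}
$$
Thus $y-p'$ is within $2\theta D$ of $x-p$. Since $\|\nabla f^r(y)\|\le LD$ and $\|g^r-\nabla f^r(y)\|\le L\theta D$,
$$
\langle g^r,x-p\rangle\ge\mu(1-2\theta)^2D^2-3L\theta D^2\ge\mu D^2/2 .
$$

**Step 2: Estimation.** Given $(\lambda,j)$, independence yields $\mathbb E\prod_iU_i=\tilde\beta^n\exp(\mathrm ig^r_j/\lambda)$. Conditionally on $x$, the mean of $\hat\psi_\lambda$ over a complete epoch is therefore
$$\psi_\lambda=\frac1w\sum_r\sin(g^r/\lambda),$$
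with the sine applied coordinatewise. Each coordinate of $\hat\psi_\lambda$ averages $w$ independent variables, of magnitude at most $Jd\tilde\beta^{-n}$ and second moment at most $Jd\tilde\beta^{-2n}$. By Bernstein's inequality, its error exceeds $b/\sqrt d$ with probability at most
$$2\exp\big(-wb^2\tilde\beta^{2n}/(4Jd^2)\big)\le1/(JdR^2).$$
So, with probability at least $1-1/R$, we have $\|\hat\psi_\lambda-\psi_\lambda\|\le b$ for all scales and all complete epochs. The complementary event contributes at most $2\tau L$ to the expected regret. We now work on the good event.

**Step 3: One update.** If $\lambda$ is selected, then $\lambda b\le(b/a)\|\hat g\|$. Since $\|\lambda\psi_\lambda\|\le L(D+\Delta)$ and $b/a\le1/2$,
$$
\|\hat g\|\le2L(D+\Delta). \tag{4}
$$
Suppose first that $\Delta\le\chi D$ and $D\ge1/R$. Let $\bar g$ be the epoch average of $g^r$. By (3), $\|\bar g\|\ge\mu D/2$. For every $\lambda\ge4\kappa LD$,
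$$
\|\lambda\psi_\lambda-\bar g\|\le\frac{(2LD)^3}{6\lambda^2}\le\frac{\mu D}{12}.
$$
The grid contains some $\lambda_*\in[4\kappa LD,8\kappa LD]$, and at this scale $\|\hat\psi_{\lambda_*}\|\ge5/(96\kappa^2)-b\ge a$. The selected scale is thus at least $\lambda_*$, and
$$\|\hat g-\bar g\|\le\mu D/12+(b/a)\,4LD=\mu D/4.$$
Together with (3) and (4), this gives
$$
\|x-\eta\hat g-p\|^2\le(1-\eta\mu/2+16\eta^2L^2)D^2=\Big(1-\frac1{256\kappa^2}\Big)D^2 .
$$
Projection onto $\mathbb B$ cannot increase the distance to $p$. Hence the next epoch starts at distance $D^+\le(1-\frac1{512\kappa^2})D+\Delta$.

In the remaining case, $D\le\Delta/\chi+1/R$, and (4) gives $D^+\le2(D+\Delta)$. Indexing epochs by $k$, we obtain in both cases
$$
D_{k+1}\le\Big(1-\frac1{512\kappa^2}\Big)D_k+\frac{4\Delta_k}{\chi}+\frac2R. \tag{5}
$$

**Step 4: Summation.** Cauchy–Schwarz gives $\sum_k\Delta_k^2\le wS_R$. Taking $\ell_2$ norms in (5) then yields $\sum_kD_k^2\le C\kappa^{10}(1+wS_R)$. By smoothness, epoch $k$ contributes at most $\frac12\tau Lw(D_k+\Delta_k)^2$ to the regret. Summing proves the lemma. ∎

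### C. Proof of Lemma IV.5

A *strategy* for a set of learners is a product of conditional probabilities $\pi_k(y_k\mid y_{<k})$ over the positions $k$ at which those learners speak. We use three elementary facts.

- Strategies for sets that partition the learners multiply to a probability distribution.
- By the chain rule, every distribution on transcripts is a product of one strategy per learner.
- By Bayes' rule, a mixture of strategies for a set is a strategy for that set.

The protocol's transcript law is $p(y\mid x)=\prod_iq_i(y\mid x_i)$, where $q_i(\cdot\mid x_i)$ is a strategy for learner $i$.

Call slot $t$ *free* if its entries are independent and uniform. Call it *planted* if they are uniform subject to having sum $s_t$.

**Step 1: One slot.** Fix all entries except $m$ entries of one slot. In this step, let $Q$ be the transcript law when these are independent and uniform, and $P$ the law when they are uniform with a prescribed sum $s_0$. We claim that
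$$
H^2(P,Q)\le C_\epsilon(\beta^{2m}+m\sqrt\delta). \tag{6}
$$
By taking a limit, assume $\delta>0$, and put $\omega=\sqrt\delta$. Since $H^2\le2$, we may also assume $m\ge2$ and $m\omega\le1/2$.

If $Q(y)=0$, some likelihood factor vanishes almost everywhere, so $P(y)=0$. For the other $y$, let $g_j$ be the likelihood factor of the $j$th variable entry, normalized to integrate to one. Then
$$p(y\mid x)=Q(y)\prod_jg_j(x_j),\qquad \Gamma:=P(y)/Q(y)=(g_1*\cdots*g_m)(s_0).$$

Choose $a_j\ge0$ with $|\{g_j<a_j\}|\le\omega\le|\{g_j\le a_j\}|$. Then $a_j\le2$. Define
$$\underline g_j=\min(g_j,e^\epsilon a_j),\qquad \overline g_j=\max(\underline g_j,a_j),$$
and let $\underline\Gamma,\overline\Gamma$ be the corresponding convolutions at $s_0$. By the choice of $a_j$,
$$(g_j-\underline g_j)(x_j)\le\omega^{-1}\int\big(g_j(x_j)-e^\epsilon g_j(x')\big)_+dx'.$$
Privacy gives $\sum_y(p(y\mid x)-e^\epsilon p(y\mid\tilde x))_+\le\delta$ for neighbors $x,\tilde x$. Hence, for every $x$,
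$$
\mathbb E_{y\sim Q}\Big[(g_j-\underline g_j)(x_j)\prod_{k\ne j}g_k(x_k)\Big]\le\delta/\omega=\omega .
$$
Averaging over the two input distributions gives
$$\mathbb E_Q(\Gamma-\underline\Gamma)\le m\omega,\qquad \mathbb E_Q\Big(1-\int\underline g_j\Big)\le\omega.$$

We also have $\|\overline g_j-\underline g_j\|_1\le2\omega$ and $\|\overline g_j\|_\infty\le2e^\epsilon$. Replacing one factor at a time shows that $0\le\overline\Gamma-\underline\Gamma\le C_\epsilon m\omega$. The product $A=\prod_j\int\overline g_j$ satisfies
$$1-\sum_j\Big(1-\int\underline g_j\Big)\le A\le(1+2\omega)^m\le1+4m\omega.$$
Thus $A\le3$ and $\mathbb E_Q|A-1|\le5m\omega$.

If $A>0$, each normalized $\overline g_j$ satisfies the hypothesis of Lemma IV.3(b) and has squared $L^2$ norm at most $e^\epsilon$. Expand the convolution in a Fourier series. Applying that lemma to $m-2$ factors, and Cauchy–Schwarz and Parseval to the other two, gives
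$$|\overline\Gamma-A|\le Ae^\epsilon\beta^{m-2}.$$
This is trivial if $A=0$.

Altogether, $|\Gamma-1|\le r_1+r_2$, where $r_1=3e^\epsilon\beta^{m-2}$, $r_2\ge0$, and $\mathbb E_Qr_2\le C_\epsilon m\omega$. Now (6) follows from
$$(\sqrt\Gamma-1)^2\le\min\{|\Gamma-1|^2,|\Gamma-1|\}\le4r_1^2+2r_2 .$$

**Step 2: A sparse planted set cannot be located.** Put $\gamma=\beta^2/n$. Let $T,E_1,\dots,E_n$ be independent random sets, each containing every slot independently with probability $\gamma$. For the analysis only, reveal
$$Z=\big(E_j,(X_{jt})_{t\in E_j}\big)_{j\in[n]}.$$
Consider the following laws of $(Z,Y)$.

- Under $Q$, all slots are free.
- Under $P$, the slots in $T$ are planted and the others are free.
- $P^{(i)}$ is defined like $P$, except that $E_i=T$.

We claim that
$$
H^2(P,P^{(i)})\le2\gamma W\bar H,\qquad \bar H:=C_\epsilon(\beta^{2n}+n\sqrt\delta). \tag{7}
$$
Let $V$ consist of $Y$, all of $X_i$, and the parts of $Z$ belonging to the other learners. Then $(Z,Y)$ is a function of $(V,E_i)$. Under $P^{(i)}$, this pair has the joint law of $(V,T)$. Under $P$, it has the product of the same marginals.

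Let $p_T$ be the density of $V$ given $T$, with respect to a common dominating measure. Data processing and Jensen's inequality give
$$
H^2(P,P^{(i)})\le2-2\int\mathbb E_T\sqrt{p_T}\,\sqrt{\mathbb E_Tp_T}\le2\int\operatorname{Var}_T\sqrt{p_T}.
$$
By the Efron–Stein inequality, the last expression is at most
$$2\gamma\sum_t\mathbb E_TH^2\big(p_{T\cup\{t\}},p_{T\setminus\{t\}}\big).$$

For a given $t$, condition on the sets $E_j$ with $j\ne i$, and let $m$ count those that omit $t$. Suppose $m\ge1$. The entries of slot $t$ contained in $V$ are then independent and uniform, whether or not the slot is planted. Condition on them and on all other slots, and apply (6). If $m=0$, use $H^2\le2$. Finally,
$$\mathbb E\beta^{2m}=\big(\gamma+(1-\gamma)\beta^2\big)^{n-1}\le e\,\beta^{2n-2},$$
which proves (7).

**Step 3: A sparse planted set cannot be detected.** Let $\bar q_j(y\mid z)$ be the average of $q_j(y\mid X_j)$ over independent uniform values of the unrevealed entries of $X_j$. Then $Q(y\mid z)=\prod_j\bar q_j$.

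Under $P^{(i)}$, all of learner $i$'s planted entries are revealed. Given $Z$, its remaining entries are uniform and independent of the other learners' inputs. Hence the joint density of $P^{(i)}$ is $v\bar q_i$, where $v$ is a density for $Z$ times a strategy for the other learners.

By the chain rule, write the density of $P$ as $\pi(z)\prod_jp_j(y\mid z)$, where $p_j$ is a strategy for learner $j$. Put $u=\pi\prod_{j\ne i}p_j$. All four of $up_i$, $u\bar q_i$, $vp_i$, and $v\bar q_i$ are probability densities. As in [14],
$$
2\int\sqrt{up_i\cdot v\bar q_i}\le\int(u+v)\sqrt{p_i\bar q_i}\le1+\int u\sqrt{p_i\bar q_i}.
$$
This says that $H^2(P,u\bar q_i)\le2H^2(P,P^{(i)})$. By (7),
$$\mathbb E_P(1-\bar q_i/p_i)_+=\mathrm{TV}(P,u\bar q_i)\le2\sqrt{\gamma W\bar H}.$$
Since $(1-\prod_it_i)_+\le\sum_i(1-t_i)_+$ for nonnegative $t_i$,
$$\mathrm{TV}\Big(P,\ \pi\prod_i\bar q_i\Big)\le2n\sqrt{\gamma W\bar H}.$$
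The second law differs from $Q$ only in the marginal of $Z$. The revealed entries are independent and uniform unless some slot belongs to $T\cap E_1\cap\dots\cap E_n$. Therefore
$$
\mathrm{TV}(P,Q)\le2n\sqrt{\gamma W\bar H}+W\gamma^{n+1}. \tag{8}
$$

**Step 4: Planting every slot.** Let $Q_k$ be the transcript law when each slot is independently free with probability $(1-\gamma)^k$ and planted otherwise. Then $Q_0$ is the law $Q$ in the lemma, and $Q_k\to P_s$.

To pass from $Q_k$ to $Q_{k+1}$, plant each remaining free slot with probability $\gamma$. Condition on the previously planted slots and their entries, and apply (8) to the remaining slots. Jensen's inequality gives
$$\mathrm{TV}(Q_k,Q_{k+1})\le2n\sqrt{\gamma(1-\gamma)^kW\bar H}+(1-\gamma)^kW\gamma^{n+1}.$$
Summing over $k$ yields
$$\mathrm{TV}(P_s,Q_0)\le4n\sqrt{W\bar H/\gamma}+W\gamma^n.$$
Substitute $\gamma=\beta^2/n$. Since total variation is at most one, the last term can be replaced by $\sqrt{W\beta^{2n}}$. ∎

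### D. Proof of Lemma IV.6

We find an approximate period $M$ of $s\mapsto F_s$, bounded independently of $N$, and then work modulo $M$.

Fix $y\in\mathcal Y$. Let $u_i(x)=q_i(y\mid Nx)$ on $[0,1]^W$ for $i<n$, and on $[-n,1]^W$ for $i=n$. Set each $u_i$ to zero elsewhere. For $\|s\|_\infty\le N$,
$$F_s(y)=(u_1*\cdots*u_n)(s/N).$$
The convolution is continuous and supported in $[-n,n]^W$. Its Fourier series with period $\ell=2n+2$ gives
$$
F_s(y)=\sum_{k\in\mathbb Z^W}c_k\,e^{2\pi\mathrm i\langle k,s\rangle/(\ell N)},\qquad c_k=\ell^{-W}\prod_i\hat u_i(k/\ell).
$$
We have $0\le u_i\le1$, and $|\hat u_i|\le1$ for $i<n$. Cauchy–Schwarz and Parseval, applied to $u_2$ and $u_n$, give $\sum_k|c_k|\le B:=(n+1)^{W/2}$.

For $\theta\in(0,1)$, call $k$ *large* if $|\hat u_1(k/\ell)|>\theta$. By Parseval, there are at most $\ell^W\theta^{-2}$ large frequencies. Since $n\ge3$, the same estimate with $u_2$ and $u_n$ bounds the sum of $|c_k|$ over the other frequencies by $\theta B$.

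Dirichlet's theorem states that, for any $m$ real numbers, some integer $1\le M\le\lceil1/\theta\rceil^m$ multiplies each of them to within $\theta$ of an integer. Apply it to the numbers $k_t/(\ell N)$, over all coordinates of all large frequencies for all $y$. We obtain $M\le M_0$, where $M_0$ depends only on $n,W,|\mathcal Y|,\theta$.

Take $N\ge16(n+2)WM_0$. For $s\in[-1,1]^W$ and $z\in\mathbb Z^W$ with $\|z\|_\infty\le n+1$,
$$|F_{s+Mz}(y)-F_s(y)|\le\theta B\big(2+2\pi W(n+1)\big).$$
Choose $\theta$, depending only on $n,W,|\mathcal Y|$, small enough that
$$
\mathrm{TV}(F_{s+Mz},F_s)\le1/16. \tag{9}
$$

Let $X^0$ have the input distribution defining $F_0$. Independently, let $G_1,\dots,G_n\in[0,M)^W$ be uniform subject to $\sum_iG_i\equiv s\pmod M$. Then $\sum_iG_i=s+Mz$ with $\|z\|_\infty\le n+1$.

Given $G$, the input $X^0+G$ has sum $s+Mz$, and its first $n-1$ vectors are uniform on translated cubes. Its law is within $nWM/N\le1/16$ of the input law defining $F_{s+Mz}$. By (9), the transcript law on $X^0+G$ is within $1/8$ of $F_s$. The same holds for $s'$, with the same $M$.

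For fixed $X^0$, running the protocol on $X^0+G$ is an $(\epsilon,\delta)$-LDP protocol with inputs $G_i/M\in\mathbb T^W$. By Lemma IV.5, its laws for the sums $s/M$ and $s'/M$ are within $2\Xi$. Averaging over $X^0$ completes the proof. ∎

### E. Proof of Theorem IV.7

The upper bound follows from Lemmas IV.3 and IV.4, since
$$w\le C\kappa^6d^2\ln^2(2dR)\,\beta^{-2n}.$$
The bound $2R$ holds because the iterates stay in $\mathbb B$.

For the lower bound, we first give a reduction that is also used in Appendix F. Given $W_*>0$, put
$$
W=\max\{2,\lfloor\min(W_*,\sqrt R)\rfloor\},\qquad v=\min\{\sqrt{S/R},\,1/W\},
$$
and let $h_j=v\min(j,W-j)$ for $0\le j<W$. Divide the horizon into $\lfloor R/W\rfloor$ blocks of length $W$. In block $k$, set $s_{kW+j}=\sigma_kh_j$, with independent uniform signs $\sigma_k$. Set $s_r=0$ in the leftover rounds.

We will choose data, independent across blocks, for which
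$$f^r(x)-(f^r)^\star=\tfrac L2\|x-s_r\mathbf e_1\|^2.$$
Both assumptions then hold, and $S_R\le Rv^2\le S$. Moreover, $vW^2/5\le\sum_jh_j\le vW^2/4$, so $\sum_jh_j^2\ge v^2W^3/25$.

Say that the signs are *hidden* if, given the server's coins and the data of the other blocks, the transcript laws for $\sigma_k=\pm1$ have total variation at most $1/2$. Since $(x-h)^2+(x+h)^2\ge2h^2$, every estimate of $\sigma_kh_j$ then has mean squared error at least $h_j^2/2$. Consequently,
$$
\frac{\mathbb E\operatorname{Regret}_d}{\tau L}\ge\frac{Rv^2W^2}{200}\ge\frac1{800}\min\{R,W_*^2S\}. \tag{10}
$$
If $W=2$, give every client the loss $\frac L2\|x-s_r\mathbf e_1\|^2$. Then (10) holds for every method, because the relevant model is released before any data depending on $\sigma_k$ arrive. We therefore need to hide the signs only when $3\le W\le\min(W_*,\sqrt R)$.

Now take $W_*=c_\epsilon n^{-3}\beta^{-2n}$. For small enough $c_\epsilon$, the case $W\ge3$ forces $n\ge3$. Our condition on $\delta$ also gives $\Xi\le1/8$, because
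$$n^3W\big(\beta^{2n}+n\sqrt\delta\big)\le n^3W_*\beta^{2n}+n^4\sqrt{R\delta}.$$
In each block, draw real inputs $X_{ir}$ with $\sum_iX_{ir}=s_r$ as in Lemma IV.6. Define
$$
f_i^{r,0}(x)=\tfrac L2\|x-n\tau X_{ir}\mathbf e_1\|^2,\qquad f_i^{r,t}(x)=\tfrac L2\|x\|^2\quad(t\ge1).
$$
The average loss has the required form. Fixing the server's coins and the other blocks leaves a $W$-slot protocol, and $N$ does not depend on the fixed values. Lemma IV.6 shows that the signs are hidden. Hence (10) holds for this random instance, and therefore for some fixed instance.

The final formula of the theorem follows by taking logarithms in the two bounds. ∎

### F. Proof of Proposition IV.8

We use the construction of Appendix E and verify that the signs are hidden.

(a) Give every client the loss $\frac L2\|x-s_r\mathbf e_1\|^2$. Let $\mathbf s$ be the matrix with row $s_r\mathbf e_1^\top$ for each client of round $r$. By induction over time, all query points and MF outputs are computed from $(\boldsymbol\xi_i-L\mathbf{Cs})_{i\in[n]}$ and independent randomness.

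Flipping one sign moves the mean of each of these Gaussian matrices by at most
$$2L\tau c_{\max}\sum_jh_j\le L\tau c_{\max}vW^2/2$$
in Frobenius norm. The total Kullback–Leibler divergence is at most $n\rho L^2\tau^2v^2W^4/(16B_g^2)$. By Pinsker's inequality, the signs are hidden for
$$W_*^2=\frac{B_g\sqrt{R/S}}{L\tau\sqrt{n\rho}}.$$
Now apply (10).

(b) For each pair $(r,t)$, draw fresh independent $u_1,\dots,u_n$, uniform on $[0,B_g/(2L)]$, and put $u_{n+1}=u_1$. Give learner $i$ the loss $\frac L2\|x-z_i\mathbf e_1\|^2$ with $z_i=s_r+u_i-u_{i+1}$. The centers average to $s_r$, and the gradients on $\mathbb B$ have norm at most $2L+B_g/2\le B_g$.

Fix all data outside one pair $(r,t)$. By pure privacy, the possible transcripts are the same for all inputs, and on them
$$q_i(y\mid z)=e^{-\epsilon}q_i(y\mid0)+(1-e^{-\epsilon})\tilde q_i(y\mid z),\qquad\tilde q_i\ge0.$$
Expand $\prod_iq_i$. Each resulting product is nonnegative and is an affine combination of transcript laws, so it is a probability distribution. The protocol is thus a mixture of channels with weights independent of the $z_i$. Apart from one channel of weight $(1-e^{-\epsilon})^n$, each ignores some learner.

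When a learner is ignored, the other centers can all be shifted by $2h_j$ by translating each $u_i$ by at most $2nh_j$. This changes the law of $u$ by at most $4n^2Lh_j/B_g$ in total variation.

Flip the sign in the $\tau W$ pairs of a block, one pair at a time. The transcript law changes by at most
$$\tau W(1-e^{-\epsilon})^n+\tau n^2LvW^2/B_g.$$
This is at most $1/2$ for
$$W_*^2=\min\Big\{\frac1{16\tau^2(1-e^{-\epsilon})^{2n}},\ \frac{B_g\sqrt{R/S}}{4L\tau n^2}\Big\}.$$
Applying (10) completes the proof. ∎
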